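# From Random to Worst-Case Disturbance Signals in Data-Driven Abstraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite abstractions of unknown continuous-time systems that are valid for every measurable disturbance. The space of disturbance signals is infinite dimensional, and the usual passage from sampled to robust guarantees needs a number of trajectories exponential in $1/\varepsilon$ to reach accuracy $\varepsilon$. We show that, in fixed state dimension $n$, polynomially many suffice at any sampling time. We assume known bounds on the vector field and its Lipschitz constant, additive disturbances in a box, and i.i.d. trajectories that start in an enlargement of the state space. The initial state, disturbance signal and endpoint of each trajectory are recorded.

Our main result is a worst-case to average-case reduction. Suppose that a Lipschitz differential equation model predicts the endpoint within order $\varepsilon^2$ under random binary signals with order $1/\varepsilon$ pieces, except with probability of order $\varepsilon^{n+1}$. Then it predicts the endpoint within $\varepsilon$ for all states and all measurable disturbances. This gives a scenario convex program for growth bounds. A related construction gives sound, $\varepsilon$-tight abstractions from $\tilde O(\varepsilon^{-(2n+1)})$ trajectories with random pulses. We also prove that the factor two in this exponent is necessary. For a scalar disturbance, $n\ge4$ and a large enough speed bound, every method using i.i.d. samples with a bounded density of initial states needs $\varepsilon^{-(2n-6)+o(1)}$ trajectories, whatever the law of the signals.

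## I. Introduction

Abstraction-based controller design replaces a continuous system by a finite one that contains all of its behaviours. A controller for the finite system then enforces the same temporal specification on the original. When a model is available, this guarantee covers every measurable disturbance with values in a given set [2].

Kazemi, Majumdar, Salamati, Soudjani and Wooding [1] construct such abstractions without a model. They fit a growth bound to random trajectories and add a bias term that makes it valid everywhere with high confidence. Their disturbances are constant during each sampling period. They leave more general disturbances open, because the sampling space then becomes infinite dimensional. Indeed, the bias argument needs a sample near every possible disturbance, and there are $2^{c/\varepsilon}$ signals that differ at accuracy $\varepsilon$.

The main contribution of this paper is to show that no sample needs to be near the worst-case signal. Since flows are invertible, the response to any signal can be assembled from responses to typical signals at other initial states. Under Assumption 1 below, we obtain three results.

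1. **Random signals certify all signals** (Theorems 1 and 2). Let $q$ be the number of disturbed coordinates. For constant disturbances, a bias $\varepsilon$ in [1] requires a violation probability of order $\varepsilon^{n+q}$. Under binary excitation, order $\varepsilon^{n+1}$ suffices for all measurable disturbances, provided that the model is fitted to tolerance of order $\varepsilon^2$.
2. **Tight abstractions have polynomial sample complexity** (Theorem 4). The exponent is at most $3n+1$ under binary excitation, and $2n+1$ under random pulses, up to a logarithm.
3. **The state dimension has to be counted twice** (Theorem 5). If $n-q\ge3$ and the speed bound is large enough, no i.i.d. scheme with a bounded density of initial states has an exponent below $2(n-q-2)$. For $q=1$ the optimal exponent of such schemes is therefore $2n+O(1)$, although the class of vector fields has metric entropy only of order $\varepsilon^{-n}$.

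Section II states the problem, and Section III proves the reduction. Section IV applies it to growth bounds, abstractions and synthesis. Section V proves the lower bound, and Section VI discusses what remains open.

**Related Work.** Data-driven abstractions are surveyed in [3]. Probably approximately correct (PAC) methods [4], [5] allow failure on a small set. The guarantees of [6] for learning controlled stochastic equations are likewise relative to the law of the sampled inputs. Such statements are made robust in [1] through the small-ball argument of [7].

Dietrich et al. [8] show that this step costs exponentially many samples in the dimension of the uncertainty when only Lipschitz continuity is used. Liu et al. [9] prove the minimax rate $\varepsilon^{-n}$, up to logarithms, for reachable sets of autonomous flows, and note that sampled input signals lie outside their analysis. Lew et al. [10] give a finite-dimensional description of convex hulls of reachable sets, which uses the model. To our knowledge, no polynomial worst-case guarantee from i.i.d. signals was known for general Lipschitz systems.

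Several ideas are borrowed. Evaluating a function at a given point through correlated random points is the self-correction principle of Blum, Luby and Rubinfeld [11]. Lemma 2 is a non-commutative relative of an identity used in direct sum testing [12], and a discrete form of nonlinear variation of constants. The lower bound uses Barrington's encoding of conjunctions by commutators [13], and a variant of the unpredictable paths of [14], [15].

## II. Preliminaries and Problem Statement

### A. Preliminaries

**Notation.** We write $\|\cdot\|$ for the infinity norm and its induced matrix norm, $|\cdot|$ for the entrywise absolute value, and $\Omega_r(c)$ for the closed ball of radius $r$ around $c$. Constants in $O(\cdot)$ may depend on the data $n,L,M,\tau,W,X$ introduced next.

**Control Systems.** We consider
$$\dot x(t)=f(x(t),u)+w(t),\qquad w(t)\in W=[-\bar w,\bar w]\subset\mathbb R^n. \tag{1}$$
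The input $u$ belongs to a finite set $\widehat U$ and is held for a sampling time $\tau>0$. Each $f(\cdot,u)$ is $L$-Lipschitz and bounded by $M$ on $\mathbb R^n$. The vector $\bar w\ge0$ has $q\ge1$ non-zero entries, and $b:=\|\bar w\|$. The state space of interest is a bounded box $X$.

We treat one input at a time and omit it from the notation. To cover all inputs, divide the confidence parameter by their number.

Let $\mathcal W$ be the set of measurable signals $[0,\tau]\to W$. For a signal $w$, the map $\varphi^w_{s,t}$ takes the state at time $s$ to the state at time $t$. Put
$$\varphi(x,w):=\varphi^w_{0,\tau}(x),\qquad \Phi(x):=\varphi(x,\mathcal W),\qquad \|w\|_*:=\max_{t\le\tau}\Big\|\int_0^tw\Big\|.$$
Let $\Lambda:=e^{L\tau}$. By Grönwall's inequality, $\varphi^w_{s,t}$ is $\Lambda$-Lipschitz for all $s,t\in[0,\tau]$, in either order, and
$$\|\varphi(x,w)-\varphi(x',w')\|\le\Lambda\big(\|x-x'\|+\|w-w'\|_*\big). \tag{2}$$

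**Finite-state Abstractions.** Partition $X$ into boxes of radius at most $\eta$, and extend the partition to $\mathbb R^n$. We identify a cell with its centre. An abstraction assigns to each cell $\hat x$ of $X$ a finite set $\hat f(\hat x)$ of successor cells. For $x$ in the cell $\hat x$, let $\operatorname{Post}(x)$ be the union of these successors. The abstraction is *$\varepsilon$-tight* if
$$\Phi(x)\subseteq\operatorname{Post}(x)\subseteq\Phi(x)+\Omega_\varepsilon(0)\qquad\text{for all }x\in X. \tag{3}$$

### B. Problem Statement

**Assumption 1.** The vector field is unknown, while $L$, $M$ and $W$ are known. The data are $\mathcal S_N=\{(x_m,v_m,x'_m)\}_{m=1}^N$, where $x'_m=\varphi(x_m,v_m)$. The pairs $(x_m,v_m)$ are i.i.d. and $v_m\in2\mathcal W$. No state between times $0$ and $\tau$ is observed.

Unless stated otherwise, $x_m$ is independent of $v_m$ and uniform on the box
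$$Q:=X+\Omega_{5\Lambda^2b\tau}(0).$$

> **Problem 1 (Abstraction under Measurable Disturbances).**
>
> **Inputs:** The set $X$, the data of Assumption 1, an accuracy $\varepsilon\in(0,1)$, and a confidence parameter $\beta\in(0,1)$.
>
> **Outputs:** An abstraction that is $\varepsilon$-tight with confidence $1-\beta$.

## III. Robust Guarantees from Random Signals

Fix an integer $K\ge1$, and put
$$t_k:=k\tau/K,\qquad I_k:=[t_{k-1},t_k),\qquad r:=b\tau/K.$$
The signal $v\oplus_k s$ equals $v$ before $t_k$ and $s$ from $t_k$ on. A *step signal* $v$ has a constant value $v[k]$ on each $I_k$.

### A. Models and exciting laws

**Definition 1.** A map $G:\mathbb R^n\times2\mathcal W\to\mathbb R^n$ is a *$\Gamma$-model* if, for all arguments,
$$\|G(x,w)-G(x',w')\|\le\Gamma\big(\|x-x'\|+\|w-w'\|_*\big), \tag{4}$$
$$\|G(x,v\oplus_ks)-G(x',v'\oplus_ks)\|\le\Gamma\,\|G(x,v\oplus_ks')-G(x',v'\oplus_ks')\|. \tag{5}$$
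Its *residual* is $D(x,w):=\|\varphi(x,w)-G(x,w)\|$.

The endpoint map of any system (1) is a $\Lambda^2$-model. For (5), note that both distances are within a factor $\Lambda$ of the distance between the two states at time $t_k$.

**Remark 1.** Condition (4) alone gives no polynomial guarantee. The $2^K$ step signals with values $\pm\bar w$ are $2r$-separated in $\|\cdot\|_*$. Under any law, the open $r$-ball around one of them has probability at most $2^{-K}$. Adding to $\varphi$ a Lipschitz bump on this ball gives a map that is exact with probability at least $1-2^{-K}$ and has worst-case error $r$.

For a choice $\sigma\in\{-1,1\}^q$ of signs on the disturbed coordinates, define the corner
$$C_\sigma:=\{e\in2W\mid \sigma_ie_i\ge\bar w_i\text{ for every disturbed coordinate }i\}.$$
The corners are disjoint, and each contains one vertex of $W$.

**Definition 2.** A law $\mu$ on step signals in $2\mathcal W$ is *$\nu$-exciting*, where $\nu>0$, if for all $k$ and $\sigma$
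$$\mu\big(v[k]\in C_\sigma\ \big|\ v[j],\ j\ne k\big)\ge\nu\qquad\text{almost surely.}$$

Binary excitation, in which the pieces are independent uniform vertices of $W$, has $\nu=2^{-q}$. Independent uniform values in $2W$ give $\nu=4^{-q}$. The pieces may also be dependent, and the law need not be known.

### B. The reduction

**Lemma 1.** Let $w\in\mathcal W$. Build a step signal $a$ by choosing any $a[k]\in C_{\sigma_k}$, where $\sigma_k$ is the sign pattern of $\int_0^{t_{k-1}}(w-a)$ and zero counts as positive. Then $\|w-a\|_*\le3r$.

*Proof.* Let $e(t)=\int_0^t(w_i-a_i)$ for a disturbed coordinate $i$. If $e(t_{k-1})\ge0$, then $\dot e\in[-3b,0]$ on $I_k$, so $e$ stays in $[-3r,e(t_{k-1})]$. The other case is symmetric. The claim follows by induction on $k$. ∎

**Lemma 2.** Let $G$ be a $\Gamma$-model, $x\in\mathbb R^n$ and $v,a\in2\mathcal W$. Let $v^k$ equal $a$ on $I_k$ and $v$ elsewhere, and put
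$$y_k:=\varphi^v_{t_k,0}\big(\varphi^a_{0,t_k}(x)\big).$$
If $D\le\delta$ at the $2K$ points $(y_{k-1},v^k)$ and $(y_k,v)$, $k=1,\dots,K$, then $D(x,a)\le(2K\Gamma+1)\delta$.

*Proof.* The trajectories of $(y_{k-1},v^k)$ and $(y_k,v)$ are both at $\varphi^a_{0,t_k}(x)$ at time $t_k$, and both use $v$ afterwards. Their endpoints coincide, so
$$\|G(y_{k-1},v^k)-G(y_k,v)\|\le2\delta.$$
Use (5) to replace the common tail $v$ by $a$. Since $v^k\oplus_ka=v\oplus_{k-1}a$, this gives
$$\|G(y_{k-1},v\oplus_{k-1}a)-G(y_k,v\oplus_ka)\|\le2\Gamma\delta.$$
Summing over $k$ and using $y_0=x$, we get $\|G(x,a)-G(y_K,v)\|\le2K\Gamma\delta$. Finally, $G(y_K,v)$ is within $\delta$ of $\varphi(y_K,v)=\varphi(x,a)$. ∎

**Theorem 1.** Let $G$ be a $\Gamma$-model and let $\mu$ be $\nu$-exciting. Suppose that, for $x$ uniform on $Q$ and an independent $v\sim\mu$,
$$\mathbb P\big(D(x,v)>\delta\big)\le p_K:=\frac{\nu}{3K\operatorname{vol}(Q)}\Big(\frac{2r}{\Lambda^2}\Big)^n. \tag{6}$$
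Then, for every $x\in X$ and every measurable $w\in\mathcal W$,
$$D(x,w)\le\gamma(\delta):=(2K\Gamma+1)\delta+4(\Lambda+\Gamma)r. \tag{7}$$

For fixed $\Gamma$, taking $K$ of order $1/\varepsilon$ and $\delta$ of order $\varepsilon^2$ gives $\gamma\le\varepsilon$, with $p_K$ of order $\nu\varepsilon^{n+1}$.

*Proof.* Fix $x$ and $w$. We construct a random instance of Lemma 2 in which each of the $2K$ points has a bounded density with respect to the sampling law.

Draw $v\sim\mu$. For each $k$ and $\sigma$, draw $a_{k,\sigma}$ from the conditional law of the $k$th piece, given the other pieces of $v$ and given that this piece lies in $C_\sigma$. Let $v^{k,\sigma}$ be $v$ with its $k$th piece replaced by $a_{k,\sigma}$. By Definition 2, the law of $v^{k,\sigma}$ has density at most $\nu^{-1}\mathbf 1\{v[k]\in C_\sigma\}$ with respect to $\mu$.

Build $a$ as in Lemma 1, taking $a[k]=a_{k,\sigma_k}$. Then $v^k$ is one of the signals $v^{k,\sigma}$. Since the corners are disjoint, every measurable set $S$ of step signals satisfies
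$$\mathbb P(v^k\in S)\le\sum_\sigma\mathbb P(v^{k,\sigma}\in S)\le\mu(S)/\nu. \tag{8}$$

Next, draw $\tilde x$ uniformly from $\Omega_r(x)$, independently of all signals. Define the points $y_k$ from $\tilde x$, $v$ and $a$. Grönwall's inequality gives
$$\|y_k-\tilde x\|\le\Lambda\big\|\varphi^a_{0,t_k}(\tilde x)-\varphi^v_{0,t_k}(\tilde x)\big\|\le4\Lambda^2b\tau,$$
so $y_k\in Q$. Given the signals, the map $\tilde x\mapsto y_k$ has a $\Lambda^2$-Lipschitz inverse. The conditional density of $y_k$ is therefore at most $(\Lambda^2/2r)^n$.

Together with (6) and (8), this shows that $D$ exceeds $\delta$ at any one of the $2K$ points with probability at most
$$\nu^{-1}(\Lambda^2/2r)^n\operatorname{vol}(Q)\,p_K=\frac1{3K}.$$
Hence some outcome has $D\le\delta$ at all of them. For this outcome, Lemma 2 gives $D(\tilde x,a)\le(2K\Gamma+1)\delta$. Since $\|x-\tilde x\|+\|w-a\|_*\le4r$, inequalities (2) and (4) give (7). ∎

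**Corollary 1.** Fix $\delta$ and a finite set $\mathcal G$ of $\Gamma$-models. Draw $N\ge p_K^{-1}\ln(\#\mathcal G/\beta)$ samples with a $\nu$-exciting law. With confidence $1-\beta$, every $G\in\mathcal G$ whose residuals on $\mathcal S_N$ are at most $\delta$ satisfies (7).

*Proof.* A model that violates (6) passes all $N$ samples with probability at most $e^{-Np_K}$. Take a union bound and apply Theorem 1. ∎

### C. Disturbances that enter nonlinearly

**Theorem 2.** Let $W\subset\mathbb R^q$ be a compact box with non-empty interior. Let $f,g:\mathbb R^n\times W\to\mathbb R^n$ be $L$-Lipschitz and bounded by $M$. Let $D(x,w)$ be the distance between the endpoints of $\dot x=f(x,w)$ and $\dot x=g(x,w)$. Sample $x$ uniformly on $X+\Omega_{2M\tau+1}(0)$ and, independently, $K$ i.i.d. pieces uniformly on $W$. There are constants $c,C>0$, independent of $f,g,K,\delta$, such that
$$\mathbb P(D>\delta)\le cK^{-(n+q+1)}\quad\Longrightarrow\quad\sup_{X\times\mathcal W}D\le C(K\delta+1/K).$$

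*Proof.* We use the following theorem of Bárány and Grinberg [16]. If $V_1,\dots,V_K$ lie in the unit ball of a $d$-dimensional normed space and $0\in\operatorname{conv}V_k$ for all $k$, then one element can be chosen from each set so that all partial sums have norm at most $2d$.

Fix $(x,w)$. Let $F$ be the vector field on $\mathbb R^{2n}$ that runs the two systems side by side, and let $z(t)$ be its trajectory from $(x,x)$. The sets
$$V_k=\Big\{\int_{I_k}\big[F(z(t_k),e)-F(z(t_k),w(t))\big]dt\ \Big|\ e\in W\Big\}$$
lie in a ball of radius $2M\tau/K$ and have $0$ in their convex hulls. So there is a step signal $e$ for which all partial sums are $O(1/K)$. Replacing $z(t_k)$ by $z(t)$ adds $O(1/K)$ in total. Thus $z$ solves the integral equation for $e$ up to $O(1/K)$. By Grönwall's inequality, both endpoints change by $O(1/K)$ when $w$ is replaced by $e$.

Draw independently $v$ from the sampling law, $\tilde x$ uniformly on $\Omega_{1/K}(x)$, and each $a[k]$ uniformly on $W\cap\Omega_{1/K}(e[k])$. Passing from $(x,e)$ to $(\tilde x,a)$ again costs $O(1/K)$.

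The proof of Lemma 2 uses only the invertibility of the flow and (5), so it applies here. We have $\|y_k-\tilde x\|\le2M\tau$. The conditional density of $y_k$ is $O(K^n)$, and the density of $v^k$ relative to the sampling law is $O(K^q)$. For small $c$, the union bound of Theorem 1 completes the proof. ∎

## IV. Data-Driven Abstraction

We now return to the additive system (1).

### A. A scenario convex program for the growth bound

Let $X$ have centre $\hat x$. It may be a single cell, in which case only the neighbourhood $Q$ of that cell is sampled. Consider the affine maps
$$G_\theta(x,w):=c+A(x-\hat x)+\sum_{k=1}^KB_k\int_{I_k}w,\qquad\theta=(c,A,B_1,\dots,B_K).$$
For $\Gamma\ge1$, define the scenario convex program (SCP)
$$\begin{cases}\min_{\theta,\delta}\ \delta\\ \text{s.t. }\ \|A\|\le\Gamma,\quad\|B_K\|+\sum_{k<K}\|B_{k+1}-B_k\|\le\Gamma,\\ \qquad\|x'_m-G_\theta(x_m,v_m)\|\le\delta,\quad m=1,\dots,N.\end{cases} \tag{9}$$
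It has $n_\theta=n+(K+1)n^2+1$ variables. Ties are broken by minimal Euclidean norm.

**Theorem 3.** Let the signals have a $\nu$-exciting law, and let $N\ge\frac2{p_K}\big(n_\theta+\ln\frac1\beta\big)$. With confidence $1-\beta$, the solution $(\theta,\delta)$ of (9) satisfies $\|\varphi-G_\theta\|\le\gamma(\delta)$ on $X\times\mathcal W$. In particular, for all $x\in X$ and all measurable disturbances,
$$|\varphi(x,w)-c|\le|A|\,|x-\hat x|+\frac\tau K\sum_{k=1}^K|B_k|\bar w+\gamma(\delta)\mathbf 1.$$

*Proof.* Every feasible $G_\theta$ satisfies (4), by summation by parts. It satisfies (5) because a common tail cancels in the difference.

The scenario theorem [17] applies to a convex program with $n_\theta$ variables that always has a feasible set with non-empty interior and a unique solution after tie-breaking. It states that, for $N\ge\frac2p(n_\theta+\ln\frac1\beta)$, the solution violates a fresh constraint with probability at most $p$, with confidence $1-\beta$. Program (9) meets these conditions. Take $p=p_K$ and apply Theorem 1. ∎

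### B. Tight abstractions

The bias in Theorem 3 reflects the nonlinearity of the system and need not tend to zero. To solve Problem 1, we set
$$K:=\lceil44\Lambda^3b\tau/\varepsilon\rceil,\qquad\delta:=r/K,\qquad\eta:=\frac{\varepsilon}{4(\Lambda+1)}.$$

**Lemma 3.** Suppose that, for each cell $\hat x$ of $X$, the set $P(\hat x)$ is within Hausdorff distance $\varepsilon/4$ of $\Phi(\hat x)$. Then
$$\hat f(\hat x):=\{\hat x'\mid\operatorname{dist}(\hat x',P(\hat x))\le\varepsilon/2\} \tag{10}$$
defines an $\varepsilon$-tight abstraction.

*Proof.* For $x$ in the cell $\hat x$, the Hausdorff distance between $\Phi(x)$ and $P(\hat x)$ is at most $\Lambda\eta+\varepsilon/4$. So the centre of any cell meeting $\Phi(x)$ is within $\varepsilon/2$ of $P(\hat x)$. Conversely, every point of a cell in (10) is within $\eta+\varepsilon/2+\Lambda\eta+\varepsilon/4=\varepsilon$ of the compact set $\Phi(x)$. ∎

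A *pulse* is a signal $e\mathbf 1_{I_k}$, where $e$ is a vertex of $W$. The *pulse law* is uniform on the set consisting of the $2^qK$ pulses and the zero signal.

> **Algorithm 1: Abstraction from Random Pulses**
>
> **Data:** $\mathcal S_N$ drawn with the pulse law.
>
> 1. Let $Z$ index the samples with zero signal.
> 2. For each $j\in Z$, each $k$ and each vertex $e$, find the sample $m$ with signal $e\mathbf 1_{I_k}$ whose initial state is nearest to $x_j$. Let $\operatorname{next}(j,k,e)\in Z$ be the sample whose endpoint is nearest to $x'_m$.
> 3. For each cell $\hat x$, start with the single sample in $Z$ whose initial state is nearest to $\hat x$. For $k=1,\dots,K$, replace the current set by its images under $\operatorname{next}(\cdot,k,e)$ for all $e$. Let $P(\hat x)$ be the endpoints of the final set.
>
> **Result:** The abstraction (10).

**Theorem 4.** Under Assumption 1, for every $\tau>0$, Problem 1 can be solved

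(i) with any $\nu$-exciting law on $K$ pieces and $N=O\big(\nu^{-1}\varepsilon^{-(n+1)}(\varepsilon^{-2n}+\ln\frac1\beta)\big)$;

(ii) by Algorithm 1 with $N=O\big(\varepsilon^{-(2n+1)}\ln\frac2{\varepsilon\beta}\big)$.

*Proof.* (i) All sampled trajectories of all admissible vector fields stay in $Q+\Omega_{(M+2b)\tau}(0)$. On this box, the admissible fields have a $\delta/(\Lambda\tau)$-net in the uniform norm whose cardinality has logarithm $O(\delta^{-n})$ [18]. Let $\mathcal G$ be the set of endpoint maps of this net.

By Grönwall's inequality, some $G\in\mathcal G$ has all residuals on $\mathcal S_N$ at most $\delta$. Select any such $G$. With confidence $1-\beta$, Corollary 1 with $\Gamma=\Lambda^2$ bounds its error on $X\times\mathcal W$ by $11\Lambda^2r\le\varepsilon/4$. Apply Lemma 3 to $P(\hat x)=G(\hat x,\mathcal W)$.

(ii) Divide $Q$ into $O(\delta^{-n})$ congruent boxes of diameter at most $\delta$. There are $n_P=O(K^{2n+1})$ equally likely pairs of a box and a signal. If $N\ge n_P\ln(n_P/\beta)$, all of them occur with confidence $1-\beta$. Assume that they do.

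Fix a cell $\hat x$ and a step signal $a$ whose values are vertices of $W$. Let $y_0,\dots,y_K$ be the initial states of the samples visited when $\operatorname{next}(\cdot,k,a[k])$ is applied successively. We show by induction that
$$\|y_k-\hat x\|\le\delta+3k\Lambda^2r,\qquad\|\varphi(y_{k-1},a[k]\mathbf 1_{I_k})-\varphi(y_k,0)\|\le2\Lambda\delta. \tag{11}$$

The first bound holds for $k=0$. At step $k$, the pulse sample $m$ has $\|x_m-y_{k-1}\|\le\delta$. Define $y$ by $\varphi(y,0)=x'_m$. Then $\|y-x_m\|\le\Lambda^2r$ by (2), so $y\in Q$ by the induction hypothesis. Some sample in $Z$ starts within $\delta$ of $y$, and hence ends within $\Lambda\delta$ of $x'_m$. Therefore $\|\varphi(y_k,0)-x'_m\|\le\Lambda\delta$ and $\|y_k-y\|\le\Lambda^2\delta$. Both bounds in (11) follow.

Now apply (5) to $\varphi$ and sum over $k$ as in Lemma 2, with $v=0$. This gives $\|\varphi(y_0,a)-\varphi(y_K,0)\|\le2\Lambda^3r$. The point of $P(\hat x)$ associated with $a$ is thus within $3\Lambda^3r$ of $\varphi(\hat x,a)$. By Lemma 1, every point of $\Phi(\hat x)$ is within $3\Lambda r$ of some such $\varphi(\hat x,a)$. The Hausdorff distance is at most $6\Lambda^3r\le\varepsilon/4$, and Lemma 3 applies. ∎

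Part (i) searches an exponentially large set of models. Algorithm 1 takes time polynomial in $N$ and the number of cells.

The next corollary is the usual completeness argument via robustness [19].

**Corollary 2.** Consider a linear temporal logic specification on time-sampled trajectories that requires staying in $X$ and whose propositions are unions of cells. Construct the abstraction of Theorem 4 for all inputs. With confidence $1-\beta$, both of the following hold.

(a) Every controller that is winning on the abstraction refines to one that enforces the specification on (1) under all measurable disturbances.

(b) If some controller enforces the specification on $x^+\in\Phi(x,u)+\Omega_\varepsilon(0)$ from the centre of a cell, then that cell is winning in the abstraction.

*Proof.* By the first inclusion in (3), the cells visited by (1) form a run of the abstraction, which gives (a). By the second inclusion, the centres along any abstract run form a trajectory of the enlarged system, which gives (b). ∎

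## V. A Lower Bound on the Number of Trajectories

Algorithm 1 resolves the state space at scale $\varepsilon^2$ to obtain accuracy $\varepsilon$. We show that i.i.d. sampling cannot avoid this in general, even with exact measurements.

**Theorem 5.** Let $n-q\ge3$, $L>0$ and $x_0\in X$. Fix $R,D_0>0$ and $\alpha\in(0,1)$, and suppose $M\ge5R/\tau$. For all sufficiently small $\varepsilon$, the following holds. Let the pairs $(x_m,v_m)$ be i.i.d. with any law on $\Omega_R(x_0)\times2\mathcal W$ whose state marginal has density at most $D_0$. If
$$N\le\varepsilon^{-2(n-q-2)+\alpha},$$
then for every procedure, randomised or not, there is a system (1) on which it fails to return an $\varepsilon$-tight abstraction with probability at least $1/3$.

The proof has two ingredients. The first is a coordinate that moves by order $\varepsilon$ under one hidden signal, but only by about $\varepsilon^2$ under the sampled signals. The second is a change of coordinates whose drift over long displacements cannot be inferred from short ones.

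### A. A path that no sample follows

**Lemma 4.** Let $\rho=2^{-J}$ with $J\ge1$ an integer. There is a random 1-Lipschitz function $y^*$ on $[0,1]$, with $y^*(0)=0$, that has the following property. For every fixed measurable function $y$, the measure $T$ of $\{t\mid|y(t)-y^*(t)|\le\rho\}$ satisfies
$$\mathbb E\,T^l\le l!\,(6J^2\rho)^l\qquad\text{for all integers }l\ge1.$$

*Proof.* Let $y^*$ be the average of $J$ independent continuous paths starting at zero. Path $j\in\{0,\dots,J-1\}$ is linear between consecutive multiples of $2^j\rho$, with independent slopes uniform on $[-1,1]$. Let $\mathcal F_t$ be generated by the slopes of all intervals that begin no later than $t$.

If $t'-t\ge2\rho$, choose $j$ with $2^{j+1}\rho\le t'-t<2^{j+2}\rho$. A whole interval of path $j$ lies in $(t,t']$. Its contribution to $y^*(t')$ is independent of $\mathcal F_t$ and of all other slopes, and is uniform on an interval of length $2^{j+1}\rho/J$. Hence
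$$\mathbb P\big(|y(t')-y^*(t')|\le\rho\mid\mathcal F_t\big)\le J2^{-j}\le\frac{4J\rho}{t'-t}.$$
Given $\mathcal F_t$, the expected time spent within $\rho$ of $y$ after $t$ is therefore at most $2\rho+4J\rho\ln\frac1{2\rho}\le6J^2\rho$. Write $T^l$ as $l!$ times an integral over ordered times, and apply this bound $l$ times. ∎

### B. A drift that short displacements do not reveal

**Lemma 5.** Let $k\ge1$ and $d\ge0$ be integers, and let $\iota\in(0,1/2]$. There are $\omega,h>0$ and two random functions $\psi^0,\psi^1$ of $(\zeta,\vartheta,\xi)\in\mathbb R\times\mathbb R\times\mathbb R^d$ with the following properties. Write $T^i_{\zeta,\xi}(\vartheta):=\vartheta+\psi^i(\zeta,\vartheta,\xi)$.

(a) Each $\psi^i$ is $\iota$-Lipschitz, and $\psi^i(j,\cdot,\cdot)=ij\omega$ for every integer $j$.

(b) Take finitely many points $(\zeta_m,\xi_m)$, with at most $k$ of them in each ball of radius 2 centred on $\mathbb Z^{d+1}$. Take any $\Delta_m\in[0,h]$. Then the joint law of the maps
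$$T^i_{\zeta_m+\Delta_m,\xi_m}\circ(T^i_{\zeta_m,\xi_m})^{-1}$$
is the same for $i=0$ and $i=1$.

*Proof.* Let $a>0$ be small, and put $\omega=a(e^a-1)^{2k}$. In this proof, constants $C$ depend only on $k$ and $d$.

*Step 1: a rotation controlled by $2k+1$ bits.* Let $U(t)=\begin{pmatrix}1&t\\0&1\end{pmatrix}$ and $E=\operatorname{diag}(e^a,1)$. With $[A,B]=ABA^{-1}B^{-1}$, we have $[E,U(t)]=U((e^a-1)t)$. For $\sigma\in\{0,1\}^{2k+1}$, it follows that
$$\Big[E^{\sigma_{2k}},\dots\Big[E^{\sigma_1},U\Big(\frac{\sigma_0t}{(e^a-1)^{2k}}\Big)\Big]\dots\Big]=U(\sigma_0\cdots\sigma_{2k}\,t). \tag{12}$$
The same identity holds for $U(t)^\top$, with $\operatorname{diag}(1,e^a)$ in place of $E$. A rotation is a product of three such shears:
$$\operatorname{Rot}(\phi)=U(-\tan\tfrac\phi2)\,U(\sin\phi)^\top\,U(-\tan\tfrac\phi2).$$

Let $\chi(\xi)=\prod_l(1-|\xi_l|)_+$, so that $\sum_{c\in\mathbb Z^d}\chi(\xi-c)=1$. Take $\phi=\omega\chi(\xi)$ and expand each of the three shears by (12). In the diagonal factors only, multiply the exponent $a$ by $\min\{1,(2-\|\xi\|)_+\}$. This does not change the product: the multiplier is 1 where $\chi>0$, and the innermost factors are the identity where $\chi=0$.

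We obtain matrix functions $Z_1,\dots,Z_\ell$ and indices $\pi(1),\dots,\pi(\ell)$ such that
$$e^{\sigma_{\pi(\ell)}Z_\ell(\xi)}\cdots e^{\sigma_{\pi(1)}Z_1(\xi)}=\operatorname{Rot}\big(\sigma_0\cdots\sigma_{2k}\,\omega\chi(\xi)\big). \tag{13}$$
The length $\ell$ depends only on $k$. Each $Z_l$ vanishes for $\|\xi\|\ge2$, and has norm and Lipschitz constant at most $Ca$.

*Step 2: random lists.* For each $(j,c)\in\mathbb Z\times\mathbb Z^d$, independently list in uniformly random order the $4^k$ vectors $\sigma$ whose number of ones has parity $i$. The all-ones vector occurs in a list exactly when $i=1$.

Divide $[j,j+1)$ equally into $4^d$ blocks, one for each residue class of $\mathbb Z^d$ modulo 4. Divide each block into $4^k$ parts, and each part into $\ell$ slots of length $h=1/(4^{d+k}\ell)$.

For a given $\xi$ and block, at most one $c$ in the residue class has $\|\xi-c\|<2$. For $\zeta$ in slot $l$ of part $p$ of that block, put
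$$Z(\zeta,\xi):=h^{-1}\sigma_{\pi(l)}Z_l(\xi-c),$$
where $\sigma$ is the $p$th entry of list $(j,c)$. Put $Z=0$ if there is no such $c$. Then $Z$ is bounded by $Ca$ and is $Ca$-Lipschitz in $\xi$. By (13), the planar linear system $dV/d\zeta=Z(\zeta,\xi)V$ has transition matrix $\operatorname{Rot}(i\omega)$ over $[j,j+1]$, for every $\xi$.

*Step 3: property (a).* The polar angle of $V$ solves
$$\frac{d\vartheta}{d\zeta}=(-\sin\vartheta,\ \cos\vartheta)\,Z(\zeta,\xi)\,(\cos\vartheta,\ \sin\vartheta)^\top. \tag{14}$$
Define $T^i_{\zeta,\xi}$ as the flow of (14) from $0$ to $\zeta$. Over $[j,j+1]$, the angle changes by $i\omega$ modulo $2\pi$, and by at most $Ca$ in absolute value. For small $a$ it therefore changes by exactly $i\omega$.

For $\zeta\in[j,j+1]$, the map $T^i_{\zeta,\xi}$ is thus a translation by $ij\omega$ followed by the flow of (14) for at most unit time. The right-hand side of (14) is bounded by $Ca$ and is $Ca$-Lipschitz in $(\vartheta,\xi)$. By Grönwall's inequality, $\psi^i$ is $Ca$-Lipschitz. Choose $a$ with $Ca\le\iota$.

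*Step 4: property (b).* The $m$th map is the flow of (14) over $[\zeta_m,\zeta_m+\Delta_m]$, which meets at most two slots. It depends on at most two bits, whose positions are determined by $(\zeta_m,\xi_m,\Delta_m)$. These bits belong to lists $(j,c)$ within distance 2 of $(\zeta_m,\xi_m)$.

At most $2k$ bits of each list are therefore involved. So in each list, one of the $2k+1$ coordinates of $\sigma$ is never read. After deleting that coordinate, the list is a uniformly random ordering of $\{0,1\}^{2k}$, for either parity. The lists are independent, and (b) follows. ∎

### C. Proof of Theorem 5

Translate and rescale the state and time so that $x_0=0$, $\tau=5$ and $b=1$. In the new units $M\ge R$. Put $d=n-q-3$. Call the undisturbed coordinates $\theta$ and $z=(z_1,z_2,\xi)$, with $\xi\in\mathbb R^d$. Let $y$ be a coordinate whose disturbance $w_y$ has bound 1. The vector field will be zero on all disturbed coordinates, so $\dot y=w_y$.

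*Parameters.* Fix an integer $k>4(d+1)/\alpha$ and a small $\iota$, and take $\omega,h,\psi^i$ from Lemma 5. Choose $\rho=2^{-J}$ such that
$$2\varepsilon<\iota\omega\rho\le4\varepsilon.$$
Put $\alpha'=\alpha/(4d+4)$ and $s=\rho^{2-2\alpha'}$. Draw $i\in\{0,1\}$ uniformly, then $\psi^i$, and independently the path $y^*$ of Lemma 4, extended by constants outside $[0,1]$.

*The system.* Let $\Psi(z)=s\,\psi^i(z/s)$, where $z_1$ is first clamped to $[-R-1,R+1]$. This function is $\iota$-Lipschitz and bounded by $\iota(R+1)$. Let $\lambda$ be a smooth non-decreasing function equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Define
$$\kappa(t)=1-\lambda(t-1)+\lambda(t-3),\qquad H_t(z)=\big(z_1,\ z_2+\kappa(t)\Psi(z),\ \xi\big).$$
Each $H_t$ has a 2-Lipschitz inverse, which is also Lipschitz in $t$. Writing $t:=\theta/R$, consider the autonomous system
$$\begin{aligned}\dot\theta&=R,&\dot z_1&=\iota\,\lambda'(t-2)\big(\rho-|y-y^*(t-2)|\big)_+,\\ \dot\xi&=0,&\dot z_2&=\kappa'(t)\,\Psi\big(H_t^{-1}(z)\big).\end{aligned} \tag{15}$$
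The two non-constant components have size and Lipschitz constant at most $C\iota$, where $C$ depends only on $R$ and $\lambda$. So (15) is admissible for small $\iota$, uniformly in $\varepsilon$.

*Its endpoints.* From any state in $\Omega_R(0)$, the clock $t$ starts in $[-1,1]$ and ends in $[4,6]$. Put $H=H_0$. During $[1,2]$, the flow applies $H^{-1}$ to $z$. During $[2,3]$, it adds to $z_1$ the amount
$$\Delta=\iota\int_2^3\lambda'(t-2)\big(\rho-|y(t)-y^*(t-2)|\big)_+dt\ \in[0,\iota\rho].$$
During $[3,4]$, it applies $H$. Hence
$$z_1'=z_1+\Delta,\qquad z_2'=s\,T^i_{(z_1+\Delta)/s,\ \xi/s}\circ\big(T^i_{z_1/s,\ \xi/s}\big)^{-1}(z_2/s). \tag{16}$$
Only $z_2'$ depends on $i$ or $\psi^i$.

*A tight abstraction reveals $i$.* From the origin, Lemma 5(a) gives $|z_2'-i\omega\Delta|\le s$, and $s\le\varepsilon/2$ for small $\varepsilon$. If $i=0$, then (3) forces $z_2\le3\varepsilon/2$ on $\operatorname{Post}(0)$. If $i=1$, an admissible signal makes $y$ follow $y^*$ exactly and gives $\Delta=\iota\rho$. Then $\operatorname{Post}(0)$ contains a point with $z_2>3\varepsilon/2$.

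*The samples do not reveal $i$.* As a function of the clock, the path $y$ of each sample is independent of $y^*$. For small $\iota$ we have $\Delta\le\rho T$, with $T$ as in Lemma 4. Markov's inequality gives
$$\mathbb P\big(\Delta_m>\rho^{2-\alpha'}\text{ for some }m\big)\le N\,l!\,(6J^2\rho^{\alpha'})^l.$$
For a large fixed $l$, this tends to zero with $\varepsilon$. Outside this event, $\Delta_m/s\le\rho^{\alpha'}\le h$ for small $\varepsilon$.

For $c\in\mathbb Z^{d+1}$, let $p_c$ be the probability that a sample has $(z_1,\xi)/s\in\Omega_2(c)$. The density bound gives $p_c\le C's^{d+1}$, with $C'$ independent of $\varepsilon$. Also $\sum_cp_c\le5^{d+1}$. The probability that one of these balls contains more than $k$ samples is at most
$$\sum_c(Np_c)^{k+1}\le5^{d+1}N\,(C'Ns^{d+1})^k.$$
Here $Ns^{d+1}$ is at most a constant times $\varepsilon^{\alpha/2}$. The bound therefore tends to zero by the choice of $k$.

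Both events depend only on $y^*$ and the pairs $(x_m,v_m)$. Condition on these variables, outside both events. By (16) and Lemma 5(b), the endpoints have the same joint law for $i=0$ and $i=1$. Any guess of $i$ is thus wrong with probability at least $1/2-o(1)$. Since a tight abstraction reveals $i$, the procedure fails with probability at least $1/3$ for some realisation of (15). ∎

**Remark 2.** When $n-q\ge2$, the quadratic tolerance in Theorem 1 cannot be improved by a power. Set $\Psi=0$ in (15), and use as model the same system with $\dot z_1=0$. The worst-case residual is $\iota\rho$. By Lemma 4, for any sampling law and any $\alpha,A>0$, some $y^*$ gives $\mathbb P(D>\rho^{2-\alpha})\le\rho^A$ once $\rho$ is small.

## VI. Discussion and Future Work

We have shown that an infinite-dimensional space of disturbances does not prevent robust guarantees from polynomially many random trajectories. A PAC guarantee for a dynamical model under an exciting law becomes a guarantee for every state and signal, and hence for infinite-horizon specifications. The argument needs recorded signals, initial states in an enlarged set, and known bounds on the vector field. Its cost remains exponential in the state dimension.

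Two gaps remain. For a scalar disturbance, under the conditions of Theorem 5, the optimal i.i.d. exponent is located only between $2n-6$ and $2n+1$. For binary excitation our upper bound is $3n+1$, and we do not know whether $2n+O(1)$ is attainable, or whether a model can be fitted efficiently. Theorem 5 also makes no claim about adaptive or correlated experiments, or about disturbances that act on all coordinates.
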